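# Convergence and Iteration Complexity of Gradient Methods for Overparameterized Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a softmax attention layer trained on $n$ sequences of $T$ tokens, in the setting of Tarzanagh et al. (2023a,b). Finite-time global convergence for this model has been known only when all non-optimal tokens of a sequence have the same score. We remove that restriction. If the coherence of the data is at most $1/(200T)$, then full-batch, mini-batch and normalized gradient descent select the optimal tokens and approach the max-margin direction from every initialization, at explicit rates. The number of normalized steps is polynomial in $n$ and $T$ and logarithmic in the ratio $\kappa$ of the largest to the smallest score gap, whereas a constant step size can need $\kappa^{\Theta(T)}$ steps. The coherence threshold is optimal up to a constant. Random tokens meet it in dimension $\widetilde O(T(T+n))$, and the order $T^2$ cannot be improved. The proof adapts the product Lyapunov function that Jia and Ouyang (2026) introduced for bandits.

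## 1. Introduction

Softmax attention (Vaswani et al. 2017) is the mechanism by which a transformer decides which tokens of its input to read. For linear classifiers, it is well understood which solution gradient descent finds and how quickly (Soudry et al. 2018, Nacson et al. 2019, Ji and Telgarsky 2021). For attention the objective is nonconvex, and much less is known. Recent work relates its training to a support vector machine that separates tokens; see Tarzanagh et al. (2023a,b), Vasudeva et al. (2024) and Sheen et al. (2024).

We use the model of this literature. Sequence $i\in\{1,\dots,n\}$ has tokens $x_{i1},\dots,x_{iT}\in\mathbb R^d$, $T\ge2$, and a query $z_i\in\mathbb R^d$, which in self-attention is one of the tokens. Put $F_{ia}=x_{ia}z_i^\top$. The key-query matrix $W\in\mathbb R^{d\times d}$ determines the logits, the attention weights and the training loss by

$$
\phi_{ia}(W)=\langle W,F_{ia}\rangle,\qquad
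\pi_{ia}(W)=\frac{e^{\phi_{ia}(W)}}{\sum_b e^{\phi_{ib}(W)}},\qquad
\mathcal L(W)=\frac1n\sum_{i=1}^n f_i(\pi_i(W)).
$$

The standard case is a *linear head* $v\in\mathbb R^d$ with labels $Y_i\in\{\pm1\}$. There $f_i(\pi)=\ell(\gamma_i^\top\pi)$, where $\ell$ is continuously differentiable with $\ell'<0$, and $\gamma_{ia}=Y_iv^\top x_{ia}$ is the *score* of token $a$. We label the tokens so that token 1 has the highest score, and call it optimal. The max-margin solution is

$$
W^{\rm mm}=\arg\min\bigl\{\|W\|:\ \langle W,F_{i1}-F_{ia}\rangle\ge1\ \text{ for all } i \text{ and } a\ge2\bigr\},
\tag{1}
$$

with the Frobenius norm.

Gradient descent need not find this solution, because it can lock onto a non-optimal token (Tarzanagh et al. 2023a). In experiments on random tokens, Tarzanagh et al. (2023b) saw such failures recede as $d$ grows, and conjectured that overparameterization brings global convergence. Vasudeva et al. (2024) asked when convergence is global, whether it has finite-time rates, and whether adaptive step sizes accelerate it. They answered these questions assuming $\gamma_{i2}=\dots=\gamma_{iT}$. For $T\ge3$, random tokens violate that assumption almost surely.

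We answer the three questions for arbitrary scores. Our condition on the data involves the *coherence*

$$
\mu=\max_i\ \sum_{i'=1}^n\ \max_{a,b:\ (i,a)\ne(i',b)}\bigl|\langle F_{ia},F_{i'b}\rangle\bigr|.
\tag{2}
$$

For features of comparable norm with $\mu\le1/(200T)$, we bound the attention paid to non-optimal tokens and the angle to $W^{\rm mm}$ at every iteration, from every initialization. The bounds also cover mini-batches and a class of nonlinear heads. With a linear head, normalized gradient descent started at zero puts weight $1-\varepsilon$ on every optimal token within $O(nT^2\log(2\kappa)+nT\log(1/\varepsilon))$ steps. A constant step size can need exponentially many steps in $T$, and at coherence $2/(T-2)$ both methods can fail forever. For random tokens we obtain global convergence once $d\gtrsim T(T+n)\log(nT)$, which proves the random-data form of the conjecture.

The main tool comes from bandits. With orthonormal features, each sequence follows the exact softmax policy gradient, with tokens as arms. The equal-score assumption corresponds to the equal-gap assumption of Baudry et al. (2025), which Jia and Ouyang (2026) removed by means of the Lyapunov function $\prod_{a\ge2}(1+C\pi_a/\pi_1)$. We take their product form and its cancellation. Their argument needs each coordinate of the gradient to move only its own logit, and this fails when all sequences share $W$. We therefore evaluate the function at the coefficients of $W-W_0$ in the features, and absorb the interaction between tokens into $C$. We also let $C$ grow with the optimal logit. This gives an $\ell_1$ bound on the coefficients, which controls the interaction at the optimal threshold.

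The closest work is Vasudeva et al. (2024). Their near-orthogonality condition and ours are not nested: theirs admits repeated signal tokens of large norm, while ours does not depend on the scores. Table 1 sets out the comparison.

**Table 1. Guarantees of convergence to the direction of $W^{\rm mm}$.** "Rate" is the distance between the directions of $W_k$ and $W^{\rm mm}$ after $k$ steps.

| Literature | Non-optimal scores | Data | Initialization | Rate |
|---|---|---|---|---|
| *Panel A: Constant step size* | | | | |
| Tarzanagh et al. (2023a) | Equal | $n=1$ | Any | Asymptotic |
| Tarzanagh et al. (2023a,b) | Arbitrary | (1) feasible | Near the limit direction, or favorable first gradient | Asymptotic |
| **This paper** | Arbitrary | $\mu\le 1/(200T)$ | Any | $O(1/\log k)$ |
| *Panel B: Normalized step size* | | | | |
| Vasudeva et al. (2024) | Equal | Nearly orthogonal, depending on scores | Small norm | $\widetilde O(k^{-1/2})$ |
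| **This paper** | Arbitrary | $\mu\le 1/(200T)$ | Any | $O(1/k)$ |

Section 2 states and proves the upper bounds, the lower bounds and the results for random tokens. Section 3 concludes. The E-Companion explains the relation to the bandit Lyapunov function.

## 2. Main Results

One argument treats all the algorithms. In this section, $C$ and the constants in $O(\cdot)$ are universal, and $\operatorname{osc}(e)=\max_ae_a-\min_ae_a$. Sections 2.1–2.3 rest on two assumptions.

**Assumption 1.** There are $\Delta>0$ and $\kappa\ge1$ such that $\Delta\le\partial_af_i(\pi)-\partial_1f_i(\pi)\le\kappa\Delta$ for all $i$, all $a\ge2$ and all probability vectors $\pi$.

**Assumption 2.** $D_{ia}:=\|F_{ia}\|^2\in[1/2,1]$ for all $i,a$, and $\mu\le1/(200T)$.

For a linear head, the difference in Assumption 1 is $|\ell'(\gamma_i^\top\pi)|(\gamma_{i1}-\gamma_{ia})$. The assumption then says only that optimal tokens are unique.

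In epoch $k$, the algorithm chooses a step size $\eta_k>0$ and splits $\{1,\dots,n\}$ into batches in any way. For each batch $\mathcal B$ in turn, it subtracts $(\eta_k/n)\sum_{i\in\mathcal B}\nabla_Wf_i(\pi_i(W))$ from the current $W$. A single batch gives gradient descent. Let $W_k$ be the iterate at the start of epoch $k$. By the chain rule,

$$
W_{k+1}=W_k+\sum_{i,a}g_{ia}(k)F_{ia},\qquad
g_{ia}(k)=\pi_a\sum_b\pi_b(c_a-c_b),
\tag{3}
$$

where $\pi$ is the attention vector of sequence $i$ when its batch is processed, and $c=-(\eta_k/n)\nabla f_i(\pi)$. With $h_k=\eta_k\Delta/n$, Assumption 1 gives

$$
h_k\le c_1-c_a\le\kappa h_k\quad(a\ge2),\qquad\text{and hence}\qquad |c_a-c_b|\le\kappa h_k\quad\text{for all }a,b.
\tag{4}
$$

We call the step sizes *admissible* if $|g_{ia}(k)|\le1/4$ for all $i,a,k$. Progress is measured by the clock $t_k$, and the initial condition enters through $B\le 2\|W_0\|$:

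$$
t_k=\sum_{l<k}h_l,\qquad \tau_k=\log(1+t_k),\qquad
B=\max_i\operatorname{osc}(\phi_i(W_0)),\qquad L=2T\bigl(B+\log(17\kappa)\bigr).
$$

### 2.1. Finite-time token selection under small coherence

Let $G$ be the Gram matrix of the $nT$ features and $E$ its off-diagonal part. Put $\theta_i(k)=\sum_{l<k}g_i(l)\in\mathbb R^T$, so that $W_k=W_0+\sum_{i,a}\theta_{ia}(k)F_{ia}$.

**Lemma 1.**

(a) The absolute row sums of $E$ are at most $1/200$, and the eigenvalues of $G$ lie in $[0.495,1.005]$. Also, $\|E\theta\|_\infty\le\mu\max_i\|\theta_i\|_1$ for every $\theta\in\mathbb R^{nT}$.

(b) $\sum_a\theta_{ia}(k)=0$, and $\theta_{i1}(k)$ increases from $0$.

(c) A constant step size $\eta\le n/(\kappa\Delta)$ is admissible with any batches. So is normalized gradient descent, which uses one batch and $\eta_k=\eta/\|\nabla\mathcal L(W_k)\|$, if $\eta\le1/6$.

*Proof.* By (2), each absolute row sum of $E$ is at most $\mu T$, and Gershgorin's theorem locates the eigenvalues. The last claim of (a) follows from (2) by summing over one sequence at a time.

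For (b), the summand in (3) is antisymmetric in $(a,b)$, and $g_{i1}\ge h_k\pi_1(1-\pi_1)>0$.

For (c), (4) gives $|g_{ia}|\le\kappa h_k\pi_a(1-\pi_a)\le\kappa h_k/4$, which settles the constant step size. The gradient never vanishes, because $g_{i1}>0$ and the features are linearly independent. For a normalized step, $\eta^2=g^\top Gg\ge0.495\|g\|_2^2$, so $\|g\|_\infty\le1/4$. ∎

The next lemma contains the Lyapunov inequality. It concerns a single sequence whose logits are perturbed by a vector $e$, which need not be small.

**Lemma 2.** Let $D_1,\dots,D_T\in[1/2,1]$ and $\delta\ge0$. For $\theta\in\mathbb R^T$, put $\psi_a=D_a\theta_a$ and define

$$
V_\delta(\theta)=\sum_{a=2}^T\frac{\log(1+w_a)}{D_a},\qquad
w_a=8\kappa e^{\delta}\,(1+e^{\psi_1})\,e^{\psi_a-\psi_1}.
\tag{5}
$$

Let $\pi$ be the softmax of $\psi+e$, where $\operatorname{osc}(e)\le\delta$. Suppose that $0<h\le c_1-c_a\le\kappa h$ for $a\ge2$, and that $g_a=\pi_a\sum_b\pi_b(c_a-c_b)$ satisfies $\|g\|_\infty\le1/4$. Then $V_\delta(\theta+g)\le V_\delta(\theta)$.

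*Proof.* All sums below run over indices in $\{2,\dots,T\}$. Put $p_a=w_a/(1+w_a)$ and $q=1/(1+e^{\psi_1})$. Since $\pi_a/\pi_1\le e^{\delta+\psi_a-\psi_1}$,

$$
\frac{\pi_a}{\pi_1}\le\frac{q\,w_a}{8\kappa},\qquad\text{that is,}\qquad
\pi_a(1-p_a)\le\frac{q\,\pi_1p_a}{8\kappa}.
\tag{6}
$$

Define the nonnegative quantities

$$
A=\sum_ap_a\pi_a\pi_1(c_1-c_a),\qquad S=hq\,\pi_1(1-\pi_1)\sum_ap_a .
$$

For $a\ge2$ we have $g_a=-\pi_a\pi_1(c_1-c_a)+\pi_a\sum_b\pi_b(c_a-c_b)$. By antisymmetry, $\sum_{a,b}p_ap_b\pi_a\pi_b(c_a-c_b)=0$. Subtracting this sum and applying (6) to $\pi_b(1-p_b)$ gives

$$
\sum_ap_ag_a=-A+\sum_{a,b}p_a\pi_a\,(1-p_b)\pi_b\,(c_a-c_b)\le-A+\frac S8 .
\tag{7}
$$

The same expression for $g_a$, with (6), gives

$$
\sum_ap_a(1-p_a)|g_a|\le A+\kappa h(1-\pi_1)\sum_a\pi_a(1-p_a)\le A+\frac S8 .
\tag{8}
$$

Let $s(x)=\log(1+e^x)$. At $x=\log w_a$ we have $s'=p_a$ and $s''=p_a(1-p_a)$. Both $\log s'$ and $\log s''$ are 1-Lipschitz. We pass from $\theta$ to $\theta+g$ in two stages.

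First move the coordinates $a\ge2$. This adds $D_ag_a\in[-1/4,1/4]$ to $\log w_a$. By Taylor's theorem, the inequality $e^{1/4}/8\le1/5$, and (7)–(8), the change in $V_\delta$ is at most

$$
\sum_a\Bigl(p_ag_a+\frac{e^{1/4}}2p_a(1-p_a)g_a^2\Bigr)
\le-A+\frac S8+\frac15\Bigl(A+\frac S8\Bigr)\le0.15\,S .
$$

Next move coordinate 1. This lowers every $\log w_a$ by the same amount

$$
\epsilon=\int_0^{D_1g_1}\frac{dx}{1+e^{\psi_1+x}}\in\Bigl[\tfrac12e^{-1/4}q\,g_1,\ \tfrac14\Bigr].
$$

Throughout, $\log w_a$ stays within $1/2$ of its original value, so $s'\ge e^{-1/2}p_a$. Since $D_a\le1$ and $g_1\ge h\pi_1(1-\pi_1)$, this stage lowers $V_\delta$ by at least

$$
e^{-1/2}\epsilon\sum_ap_a\ge\tfrac12e^{-3/4}S\ge0.23\,S .
$$

The total change is therefore nonpositive. ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and put $\zeta=\frac{T-1}{T+1}-37\mu T$, so that $\zeta\ge1/7$. For every $W_0$, all admissible step sizes, and all $i$ and $k$,

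$$
\frac{1-\pi_{i1}(W_k)}{\pi_{i1}(W_k)}\le\frac{1}{8\kappa}\exp\Bigl(\frac52L-\zeta\tau_k\Bigr)
=\frac{(17\kappa e^B)^{5T}}{8\kappa\,(1+t_k)^{\zeta}} .
\tag{9}
$$

Moreover,

$$
\|\theta_i(k)\|_1\le7L+5\tau_k,\qquad \tau_k\le4\theta_{i1}(k)+2L .
\tag{10}
$$

*Proof.* Fix $K\ge0$. We prove the claims at $k=K$, using a Lyapunov function chosen for this horizon. Set

$$
N=\max_{k\le K}\max_i\|\theta_i(k)\|_1,\qquad \delta=B+2\mu N,\qquad
\Lambda=2T\bigl(\delta+\log(17\kappa)\bigr)=L+4\mu TN .
$$

Every iterate up to $W_K$, including those inside an epoch, has the form $W_0+\sum_{i,a}\theta_{ia}F_{ia}$, where each $\theta_i$ is one of $\theta_i(0),\dots,\theta_i(K)$. Its logits are

$$
\phi_{ia}=D_{ia}\theta_{ia}+e_{ia},\qquad e_i=\phi_i(W_0)+(E\theta)_i ,
$$

and $\operatorname{osc}(e_i)\le\delta$ by Lemma 1(a). When sequence $i$ is processed in epoch $k$, its own coefficient vector is $\theta_i(k)$.

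Fix $i$ and drop it from the notation. Lemma 2 applies in every epoch before $K$, so

$$
V_\delta(\theta(k))\le V_\delta(0)\le2(T-1)\log(1+16\kappa e^\delta)\le\Lambda,\qquad k\le K .
$$

We draw two consequences. First, $w_a\ge e^{\psi_a}$, so the $a$-th term of (5) is at least $\max(\theta_a,0)$. As the coordinates of $\theta$ sum to zero,

$$
\|\theta(k)\|_1\le2\theta_1(k)+2\Lambda .
\tag{11}
$$

Second, $\sum_{a\ge2}w_a\le\prod_{a\ge2}(1+w_a)\le e^{\Lambda}$. Let $\chi=(1-\pi_1)/\pi_1$. Summing (6) gives

$$
\chi\le\frac{e^{\Lambda-\psi_1}}{8\kappa}.
\tag{12}
$$

This holds at $W_K$ and whenever the sequence is processed in an earlier epoch.

We now bound $\psi_1$ on both sides. In epoch $k<K$ it increases by

$$
D_1g_1\le\kappa h_k\chi\le h_ke^{\Lambda-\psi_1}/8 .
$$

Since $e^x-1\le2x$ on $[0,1/4]$, the quantity $e^{\psi_1}$ increases by at most $h_ke^\Lambda$. Summing over epochs gives

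$$
\psi_1(k)\le\Lambda+\tau_k,\qquad k\le K .
\tag{13}
$$

For the lower bound, put $\omega=(T+1)/(T-1)\in(1,3]$. By Lemma 1(b), some $a\ge2$ has $\theta_a\ge-\theta_1/(T-1)$, and hence $\psi_a\ge-2\psi_1/(T-1)$. Thus

$$
\chi\ge e^{-\delta-\omega\psi_1}\ge8e^{-\Lambda-\omega\psi_1}.
$$

Also $1/\chi\ge8e^{-\Lambda}$ by (12). It follows that

$$
\pi_1(1-\pi_1)=\frac{\chi}{(1+\chi)^2}\ge\frac14\min\Bigl(\chi,\frac1\chi\Bigr)\ge2e^{-\Lambda-\omega\psi_1}.
$$

So in epoch $k<K$, $\psi_1$ increases by at least $h_ke^{-\Lambda-\omega\psi_1}$, and $e^{\omega\psi_1}$ increases by at least $h_ke^{-\Lambda}$. Therefore

$$
\omega\,\psi_1(K)\ge\tau_K-\Lambda .
\tag{14}
$$

The last step is to bound $\Lambda$, which was defined through the trajectory. By (11), (13) and $\theta_1\le2\psi_1$, we have $N\le6\Lambda+4\tau_K$. Substituting into the definition of $\Lambda$ gives

$$
\Lambda\le L+24\mu T\Lambda+16\mu T\tau_K .
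$$

Since $24\mu T\le0.12$,

$$
\Lambda\le\frac{25}{22}L+\frac{200}{11}\mu T\,\tau_K\le\frac{25}{22}L+\frac{\tau_K}{11}.
\tag{15}
$$

By (12), (14) and (15), at $W_K$ we have $\log(8\kappa\chi)\le2\Lambda-\tau_K/\omega\le\frac52L-\zeta\tau_K$. This is (9). Inserting (15) into $N\le6\Lambda+4\tau_K$ gives the first part of (10). Inserting it into $3\theta_1(K)\ge\tau_K-\Lambda$, which follows from (14), gives the second. ∎

### 2.2. Convergence to the max-margin direction under admissible step sizes

In this subsection $j=(i,a)$ ranges over the pairs with $a\ge2$. Put $U_j=F_{i1}-F_{ia}$, and call $\langle W,U_j\rangle$ the $j$-th margin of $W$. By Lemma 1(a), $\|\sum_jb_jU_j\|^2\ge0.495\|b\|_2^2$. Hence the $U_j$ are linearly independent. For $Z=\sum_jb_jU_j$, the identity $\|Z\|^2=\sum_jb_j\langle Z,U_j\rangle$ and the Cauchy–Schwarz inequality give

$$
\|Z\|\le\frac32\Bigl(\sum_j\langle Z,U_j\rangle^2\Bigr)^{1/2}.
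\tag{16}
$$

We first show that every constraint in (1) is active. This is an instance of support vector proliferation (Hsu et al. 2021).

**Lemma 3.** Under Assumption 2, every margin of $W^{\rm mm}$ equals 1, and $W^{\rm mm}=\sum_j\lambda_jU_j$ with $\frac1{4T}\le\lambda_j\le\frac5T$. In particular, $\|W^{\rm mm}\|^2=\sum_j\lambda_j\in[n/8,5n]$.

*Proof.* By linear independence, exactly one combination $\sum_j\lambda_jU_j$ has all margins equal to 1. Its coefficients in the features are $\theta_{i1}=\sum_{a\ge2}\lambda_{ia}$ and $\theta_{ia}=-\lambda_{ia}$. Let $N=\max_i\|\theta_i\|_1$, and fix $i$. The margin equations read

$$
D_1\theta_1+D_a\lambda_a=1-\epsilon_a,\qquad |\epsilon_a|\le2\mu N .
$$

Put $x=1-D_1\theta_1$ and $Q=\sum_{a\ge2}D_1/D_a$. Then $D_a\lambda_a=x-\epsilon_a$. Multiplying by $D_1/D_a$ and summing over $a$ yields

$$
(1+Q)x=1+\sum_{a\ge2}\frac{D_1}{D_a}\epsilon_a .
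$$

Since $T/2\le1+Q\le2T$,

$$
\frac1{2T}-4\mu N\le D_a\lambda_a\le\frac2T+4\mu N .
$$

Hence $N\le2T(4/T+8\mu N)\le8+0.08N$, so $N\le9$ and $4\mu N\le0.18/T$. The bounds on $\lambda_j$ follow. As the $\lambda_j$ are positive, this combination satisfies the optimality conditions of (1). ∎

**Theorem 2.** In the setting of Theorem 1, let $R=nT(B+\log(\kappa nT))$. For all $k$ and $j$,

$$
|\langle W_k,U_j\rangle-\tau_k|\le CR,\qquad
\|W_k-\tau_kW^{\rm mm}\|\le\|W_0\|+C\sqrt n\,R .
\tag{17}
$$

Consequently, for $k\ge1$ with $W_k\ne0$,

$$
\Bigl\|\frac{W_k}{\|W_k\|}-\frac{W^{\rm mm}}{\|W^{\rm mm}\|}\Bigr\|\le\frac{C(\|W_0\|+R)}{\tau_k}.
\tag{18}
$$

*Proof.* Once Theorem 1 has made the optimal tokens dominant, we bound a residual in the manner of Soudry et al. (2018). Let $\Pi$ be the orthogonal projection onto the span of the $U_j$. This span contains $W_k-W_0$ by Lemma 1(b). Define

$$
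\sigma_k=\frac{\langle W_k,W^{\rm mm}\rangle}{\|W^{\rm mm}\|^2},\qquad
Z_k=\Pi W_k-\sigma_kW^{\rm mm},\qquad r_j=\langle Z_k,U_j\rangle .
$$

The margins of $W_k$ are $\sigma_k+r_j$. Since $Z_k\perp W^{\rm mm}$, we have $\sum_j\lambda_jr_j=0$. We claim that

$$
\|Z_k\|=O(R),\qquad |\sigma_k-\tau_k|=O(R)\qquad\text{for all }k.
\tag{19}
$$

Let $k_*\ge1$ be the first $k$ with $\tau_k\ge18L$, possibly infinite. For $k<k_*$, (10) gives $\theta_{i1}(k)\le97L$. One epoch adds at most $1/4$, so the second part of (10) gives $\tau_k=O(L)$ for all $k\le k_*$. For these $k$, (16) and (10) give

$$
\|\Pi W_k\|\le\tfrac32B\sqrt{nT}+n(7L+5\tau_k)=O(R).
$$

This proves (19) for $k\le k_*$.

Now let $k\ge k_*$. By (9), $(1-\pi_{i1})/\pi_{i1}\le1/(8\kappa)$ at $W_k$. During the epoch each logit moves by at most $1.005/4$, so each margin moves by less than $\log2$. When sequence $i$ is processed, we therefore have $1-\pi_1\le1/(4\kappa)$ and $\pi_1\ge4/5$. By (4),

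$$
\sum_b\pi_b(c_b-c_a)=(c_1-c_a)-\sum_b\pi_b(c_1-c_b)\in\bigl[\tfrac34h_k,\ \kappa h_k\bigr],\qquad a\ge2 .
$$

Writing $\beta_j=-g_j(k)$, we obtain

$$
W_{k+1}-W_k=\sum_j\beta_jU_j,\qquad
\tfrac14h_ke^{-\sigma_k-r_j}\le\beta_j\le2\kappa h_ke^{-\sigma_k-r_j}.
\tag{20}
$$

Admissibility gives $\sum_j\beta_j=\sum_ig_{i1}\le n/4$ and

$$
\|W_{k+1}-W_k\|^2\le1.005\,\|g\|_\infty\|g\|_1\le\sum_j\beta_j .
$$

Since $Z_k$ is the orthogonal projection of $W_k$ onto a fixed subspace,

$$
\|Z_{k+1}\|^2\le\|Z_k\|^2+\sum_j\beta_j(2r_j+1).
$$

Because $e^{-r}(2r+1)\le3/2$ for all $r$, each term of the last sum is at most $3\kappa h_ke^{-\sigma_k}$. Put $M=\log(12\kappa nT)$ and distinguish two cases.

If some $r_j\le-M$, its term is at most $-3\kappa nTh_ke^{-\sigma_k}$. Then $\|Z_{k+1}\|\le\|Z_k\|$.

If all $r_j>-M$, then $\sum_j\lambda_jr_j=0$ gives $\sum_j\lambda_j|r_j|\le2M\sum_j\lambda_j\le10nM$. By Lemma 3 and (16), $\|Z_k\|\le60nTM$. Then $\|Z_{k+1}\|\le60nTM+\sqrt n$.

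By induction, $\|Z_k\|=O(R)$ for all $k$, and hence $|r_j|=O(R)$.

For $k\ge k_*$, the increment $\sigma_{k+1}-\sigma_k=\sum_j\beta_j/\|W^{\rm mm}\|^2$ lies in $[0,2]$. On that interval $x\le e^x-1\le4x$. So (20) gives

$$
e^{-CR}h_k\le e^{\sigma_{k+1}}-e^{\sigma_k}\le e^{CR}h_k .
$$

We already know that $e^{\sigma_{k_*}}$ is within a factor $e^{O(R)}$ of $1+t_{k_*}$. Summing from $k_*$ completes the proof of (19).

The first part of (17) is now immediate. The second follows from

$$
W_k-\tau_kW^{\rm mm}=(W_0-\Pi W_0)+Z_k+(\sigma_k-\tau_k)W^{\rm mm}.
$$

Finally, the directions of two nonzero matrices $X,X'$ differ by at most $2\|X-X'\|/\|X'\|$. Taking $X=W_k$ and $X'=\tau_kW^{\rm mm}$ gives (18). ∎

With a constant step size, $t_k=k\eta\Delta/n$. Then (17) shows that $1-\pi_{i1}(W_k)$ is of exact order $1/k$, and (18) gives the directional rate $O(1/\log k)$.

**Remark 1.** Theorems 1 and 2 use the loss only through (4). They hold if $f_i$ changes between epochs, provided Assumption 1 continues to hold with the same constants. The ranking of the non-optimal tokens may change arbitrarily often.

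### 2.3. Normalized gradient descent

For a linear head the ranking of the tokens is fixed. This bounds the length of the trajectory, and so forces the clock of normalized gradient descent to run exponentially fast.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and that the head is linear. Run normalized gradient descent with $0<\eta\le1/6$ from any $W_0$. For all $i$ and $k\ge1$,

$$
1-\pi_{i1}(W_k)\le\exp\Bigl(3L-\frac{\eta k}{35nT}\Bigr).
$$

If $W_k\ne0$, then also

$$
\Bigl\|\frac{W_k}{\|W_k\|}-\frac{W^{\rm mm}}{\|W^{\rm mm}\|}\Bigr\|\le\frac{CnT(\|W_0\|+R)}{\eta k}.
$$

In particular, every optimal token has weight at least $1-\varepsilon$ once

$$
k\ge\frac{35nT}{\eta}\Bigl(6T\bigl(B+\log(17\kappa)\bigr)+\log\frac1\varepsilon\Bigr).
$$

*Proof.* Let $\rho_i\in\mathbb R^T$ arrange the numbers $-\frac{T-1}2,-\frac{T-3}2,\dots,\frac{T-1}2$ in the same order as the scores $\gamma_i$, with ties broken arbitrarily. The vector $c$ in (3) is a positive multiple of $\gamma_i$. Hence, at every step,

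$$
\rho_i^\top g_i=\sum_{a<b}\pi_a\pi_b(\rho_{ia}-\rho_{ib})(c_a-c_b)
\ge\sum_{a<b}\pi_a\pi_b|c_a-c_b|\ge\tfrac12\|g_i\|_1 .
$$

Each step has length $\eta$, and $\|F_{ia}\|\le1$. By (10),

$$
\eta k\le\sum_{l<k}\sum_i\|g_i(l)\|_1\le2\sum_i\rho_i^\top\theta_i(k)\le nT(7L+5\tau_k).
$$

Thus $\tau_k\ge\frac{\eta k}{5nT}-\frac75L$. Substituting into (9), with $\zeta\ge1/7$, proves the first bound.

If $\eta k\ge14nTL$, then $\tau_k\ge\eta k/(10nT)$, and (18) gives the second bound. Otherwise its right-hand side is at least $CR/(14L)$. This exceeds 2 for a large enough universal $C$, so the bound holds trivially. ∎

### 2.4. Lower bounds on the coherence and on the number of steps

One family of examples shows that both the order $1/T$ in Assumption 2 and the exponential factor in (9) are necessary. Its scores are the mean rewards of the bandit instance of Lattimore (2026), in which noise promotes the second-best arm. Here the geometry of the tokens plays that role. Slow convergence of softmax gradients in other settings was shown by Mei et al. (2020) and Li et al. (2023).

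Let $n=1$, $d=T\ge22$, $\kappa\ge20$, $\Delta=1/\kappa$ and $0\le\mu\le0.1$. We omit the sequence index. Take a unit query, and tokens with $\|x_1\|^2=1/2$, $\|x_a\|=1$ for $a\ge2$, $\langle x_1,x_2\rangle=-\mu$, and all other pairs orthogonal. The coherence is $\mu$. The tokens are linearly independent, so some linear head has scores

$$
\gamma=(1,\ 1-\Delta,\ 0,\dots,0).
$$

With $\ell(x)=-x$, Assumption 1 holds.

**Theorem 4.** In this example, let $W_0=0$ and let the step sizes be admissible.

(i) If $\mu=2/(T-2)$, then $\pi_1(W_k)\le5/(T-2)$ for all $k$.

(ii) If $\mu=0$, then $\pi_1(W_k)\le1/2$ whenever $\sum_{l<k}\eta_l\le\frac15(\kappa/20)^{T-2}-1$.

*Proof.* Put $m=T-2\ge20$, $u=\sum_{a\ge3}\pi_a$ and $\nu=1/m-\mu$. Thus $\nu=-1/m$ in (i) and $\nu=1/m$ in (ii). By symmetry and $\sum_a\theta_a=0$, the logits are

$$
\phi_1=\tfrac12\theta_1-\mu\theta_2,\qquad \phi_2=\theta_2-\mu\theta_1,\qquad
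\phi_a=-\frac{\theta_1+\theta_2}m\quad(a\ge3).
$$

The updates are

$$
g_1=\eta_k\pi_1(u+\Delta\pi_2),\qquad g_2=\eta_k\pi_2\bigl((1-\Delta)u-\Delta\pi_1\bigr).
$$

Let $\xi=e^{-0.6\theta_1}$. Since $\theta_1\ge0$, whenever $\theta_2\ge0$ we have

$$
\frac{\pi_1}{\pi_2}\le\frac{e^{-\theta_2}}{\xi},\qquad
\frac{\pi_1}{u}\le\frac{e^{\nu\theta_2}}{m\,\xi}.
\tag{21}
$$

Let $k_1\ge1$ be the first $k$ with $\Delta e^{\nu\theta_2(k)}>1/20$, possibly infinite. We claim that, up to and including time $k_1$, $\theta_2$ is nondecreasing and $\xi\ge1/5$.

The claim holds at time 0. Suppose it holds up to some $k<k_1$. At each step $l\le k$, (21) gives $\Delta\pi_1/u\le1/80$, so $g_2\ge\frac{15}{16}\eta_l\pi_2u>0$. Also $g_1=\eta_l\pi_2u\,(\pi_1/\pi_2+\Delta\pi_1/u)$. Using (21) again,

$$
\xi(l)-\xi(l+1)\le0.6\,\xi(l)\,g_1\le0.64\,g_2\Bigl(e^{-\theta_2(l)}+\frac\Delta me^{\nu\theta_2(l)}\Bigr).
$$

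For $b\ge-1$ and $0<g_2\le1/4$, we have $g_2e^{b\theta_2}\le1.14\int_{\theta_2}^{\theta_2+g_2}e^{bx}\,dx$. Summing over $l\le k$ gives

$$
1-\xi(k+1)\le0.73\Bigl(1+\frac\Delta m\int_0^{\theta_2(k+1)}e^{\nu x}\,dx\Bigr).
$$

The second term in parentheses is at most $\Delta\le0.05$ in case (i). In case (ii) it is at most $\Delta e^{\theta_2(k+1)/m}\le e^{1/80}/20<0.051$. So $1-\xi(k+1)<0.8$, and the claim follows by induction.

In case (i), $\nu<0$ and $\theta_2\ge0$ force $k_1=\infty$. Then (21) gives $\pi_1\le5/m$ for all $k$.

In case (ii), first let $k\le k_1$. By (21), $\pi_1<\pi_2$ if $\theta_2\ge2$, and $\pi_1<u$ if $\theta_2<2$. Hence $\pi_1\le1/2$. If $k_1$ is finite, (21) gives $\pi_2/\pi_1\ge\frac15(\kappa/20)^m$ at time $k_1$. At any later step $l$, $\log(\pi_2/\pi_1)$ changes by

$$
g_2-\tfrac12g_1\ge-\eta_l\pi_1\bigl(\tfrac12u+\tfrac32\Delta\pi_2\bigr)\ge-\eta_l\pi_1 .
$$

So $\pi_2/\pi_1$ falls by at most $\eta_l\pi_2\le\eta_l$. It therefore remains at least 1 over the stated range of $k$. ∎

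In the example of part (ii), gradient descent with a constant step size $\eta\le1$ needs at least $\frac15(\kappa/20)^{T-2}-1$ steps to give the optimal token a majority of the attention. By Theorem 1, $\kappa^{O(T)}/\eta$ steps suffice. By Theorem 3, normalized gradient descent with $\eta=1/6$ needs only $O(T^2\log\kappa)$.

### 2.5. Random tokens

Let the tokens be independent and uniform on the unit sphere of $\mathbb R^d$. Each query is either a further independent uniform vector or the token at a fixed position of its sequence.

**Theorem 5.**

(i) Let $\alpha\in(0,1)$ and $d\ge CT(T+n)\log(nT/\alpha)$. With probability at least $1-\alpha$, Assumption 2 holds. On this event, Theorems 1–3 apply simultaneously to all labels, all linear heads with unique optimal tokens, and all initializations.

(ii) Let $n=1$ and $T\le d\le(T-2)^2/20$. With probability at least $1-2^{-(T-2)}$, there are a linear head with a unique optimal token and an initialization with the following property. For $\ell(x)=-x$ and a small enough constant step size, gradient descent drives the weight of the optimal token to zero.

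*Proof.* (i) Independent uniform vectors satisfy $\mathbb P(|\langle x,x'\rangle|>\epsilon)\le2e^{-d\epsilon^2/2}$ (Ball 1997, Lemma 2.2). Take $\epsilon^{-2}=400^2\,T(T+n)$. There are at most $2nT$ vectors. With probability at least $1-4n^2T^2e^{-d\epsilon^2/2}\ge1-\alpha$, all inner products between distinct ones are at most $\epsilon$ in absolute value. Since

$$
\langle F_{ia},F_{i'b}\rangle=\langle x_{ia},x_{i'b}\rangle\langle z_i,z_{i'}\rangle,
$$

we then have $\|F_{ia}\|=1$ and $\mu\le\epsilon+n\epsilon^2\le1/(200T)$.

(ii) Index the tokens by position. They are almost surely linearly independent. Let $p^*$ be the vector of least norm with $\langle p^*,x_T-x_b\rangle\ge1$ for all $b<T$. By the optimality conditions, $p^*$ is a positive multiple of $x_T-\bar x$ for some $\bar x$ in the convex hull of $x_1,\dots,x_{T-1}$.

Let $P$ be the orthogonal projection onto the span of the differences of $x_1,\dots,x_{T-1}$, which has dimension $m=T-2$. If all constraints are active, then $Pp^*=0$. In that case $Px_T$ lies in the simplex with vertices $Px_1,\dots,Px_{T-1}$. Its edges have length at most 2, so by Hadamard's inequality its volume is at most $2^m/m!\le(2e/m)^m$.

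Given the other tokens, $Px_T$ has density

$$
\frac{\Gamma(d/2)}{\pi^{m/2}\,\Gamma((d-m)/2)}\,(1-\|y\|^2)^{(d-m-2)/2}\le\Bigl(\frac d{2\pi}\Bigr)^{m/2},\qquad\|y\|<1,
$$

where $\pi$ denotes the circle constant. As $d\le m^2/20$, all constraints are active with probability at most $(2e/\sqrt{40\pi})^m\le2^{-m}$.

Outside this event, the constraint of some token $b$ is inactive. Choose a head that gives score 2 to token $b$, score 1 to token $T$, and score 0 to the rest. Because $\|z\|=1$, the vector $p_k=W_kz$ follows gradient descent for the logits $\langle p,x_a\rangle$.

We now apply Tarzanagh et al. (2023a, Theorem 3). In this setting it states the following. If every token with an active constraint has a strictly smaller score than token $T$, then gradient descent with a small enough constant step size, started at a large enough positive multiple of $p^*$, satisfies $\|p_k\|\to\infty$ and $p_k/\|p_k\|\to p^*/\|p^*\|$. Our scores satisfy this hypothesis. So the weight of token $T$ tends to 1, and that of the optimal token $b$ tends to 0. ∎

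## 3. Concluding Remarks

Unequal scores let non-optimal tokens compete with one another. At coherence below $1/(200T)$ this competition cannot prevent convergence, whatever the scores are. It can delay a constant step size by a time exponential in $T$, and normalization reduces that delay to a polynomial one.

Our results concern the combined matrix $W$ and heads that satisfy Assumption 1. They do not cover separate key and query matrices, or a trained head under which the optimal token changes. We also do not treat the deterministic form of the conjecture of Tarzanagh et al. (2023b), which is phrased in terms of support tokens. For random tokens, the lower bound has $n=1$ and uses a head that depends on the data. We do not know whether the term $nT$ in the dimension is necessary.

## Electronic Companion

### EC.1. Intuition from the Bandit Problem

This section is explanatory, and no proof depends on it.

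Suppose that the features are orthonormal and $W_0=0$. The logits of a sequence are then its coefficients $\theta$, and (3) is the exact policy gradient step for a bandit with mean rewards proportional to $c$. Each pair of tokens transfers logit from the worse token to the better one at a rate proportional to $\pi_a\pi_b$. With equal non-optimal scores, every transfer goes to token 1. With unequal scores, token 2 can grow at the expense of tokens $3,\dots,T$ and push $\pi_1$ down, as in Theorem 4.

For unit-norm features, exponentiating (5) gives

$$
e^{V_\delta(\theta)}=\sum_{I\subseteq\{2,\dots,T\}}\widetilde C^{\,|I|}\prod_{a\in I}e^{\theta_a-\theta_1},\qquad
\widetilde C=8\kappa e^\delta(1+e^{\theta_1}).
$$

With $\widetilde C$ held constant, this is the function of Jia and Ouyang (2026), up to an affine change. A transfer between two members of $I$ leaves the term of $I$ unchanged. A transfer into $I$ from a token $b\notin I$ is offset by the decrease of the term of $I\cup\{b\}$. Inequality (7) is this cancellation in logarithmic form.

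The factor $e^\delta$ in $\widetilde C$ accounts for correlated features. They distort the transfer rates, but every transfer still conserves the sum of the two coefficients involved. The factor $1+e^{\theta_1}$ uses slack in the cancellation to bound $\sum_{a\ge2}\max(\theta_a,0)$ itself, rather than only the excess over $\theta_1$.

A logit error $\delta$ thus permits an excess of order $T\delta$ in the $\ell_1$ norm of the coefficients. That excess causes a logit error of order $\mu T\delta$. The loop contracts when $\mu T$ is small, and Theorem 4(i) shows that it can fail when $\mu T$ is of order one.
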